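# Best Responses in Nondegenerate Potential Games: a Dimension-Free Algorithm for Bilinear Interaction and an Exponential Lower Bound in General

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether best responses alone suffice to approximate a unique Nash equilibrium when their composition contracts in some directions and expands in others. We consider two-player weighted potential games whose strategy sets are Hilbert spaces. The potential is assumed to be uniformly strongly concave in each variable and to have a bounded, uniformly invertible Hessian, which may be indefinite.

Firstly, for games with bilinear interaction, we give an algorithm with constant coefficients that uses only linear combinations of strategies and best responses. It converges linearly from every starting point. Its cost is independent of the dimension and, up to a logarithm, quadratic in the bound on the inverse Hessian.

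Then, we show that no such algorithm exists for general interactions. For a fixed, sufficiently large condition number, halving the error in $\mathbb R^d\times\mathbb R^d$ takes $2^{\Theta(d)}$ best responses in the worst case, even with randomization and unlimited memory. The same games are solved by a number of payoff gradients independent of $d$.

Finally, if the identity minus the composition of the best responses is also required to be bi-Lipschitz, deterministic algorithms still need a number of queries at least linear in $d$.

**Keywords:** weighted potential game; Nash equilibrium; best response algorithm; affine relaxation; bilinear interaction; error bound; query complexity.

## 1 Introduction

A best response algorithm approximates a Nash equilibrium by observing how each player reacts to strategies of the other. It has no access to the payoffs. Its behavior is governed by the composition $\rho=r_1\circ r_2$ of the best response functions.

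Li and Başar [10] treated games in Hilbert spaces where $\rho$ is a contraction. Without that assumption, relaxations were studied by Morgan [13] for zero-sum games and by Başar [3] for linear best responses. Caruso, Ceparano and Morgan [6] showed that the non-convex relaxation $x\mapsto\nu x-(\nu-1)\rho(x)$ converges for suitable $\nu>1$ when $\rho$ is Lipschitz and *super monotone*, that is, strongly monotone with a constant larger than one. This covers the weighted potential games of [5], whose equilibrium need not maximize the potential. In [7] they classified the convergent affine relaxations in ratio-bounded games.

An affine relaxation with a constant coefficient cannot stabilize an equilibrium at which $D\rho$ has real spectrum on both sides of $1$. Yet in a potential game the equilibrium is unique and well conditioned as soon as the Hessian of the potential is uniformly invertible, whatever its signature. Under this assumption on $\mathbb R^d$, Su, Zhang and Zhao [17, 18] recently showed that $O(\kappa^2\log(1/\varepsilon))$ *gradients* suffice, where $\kappa$ is the condition number. Their methods do not apply to best responses, which reveal the gradient only through an unknown metric that varies from point to point.

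The aim of this paper is to determine what best responses can achieve under the same assumption. The answer depends on the interaction between the players.

- If the interaction is bilinear, best responses give the same quadratic dependence on $\kappa$, up to a logarithm, in any Hilbert space (Theorem 3.1). The individual costs may be non-quadratic, and the interaction operator is unknown and may be singular. The algorithm needs only two bounds on the conditioning.
- In general, exponentially many best responses are necessary (Theorem 4.1). This holds for smooth common-interest games whose Hessian has a single positive direction and is within any prescribed $\delta>0$ of a constant operator, with $\kappa$ depending only on $\delta$. With no positive direction, the classical best response algorithm converges linearly [4].
- Requiring also that $I-D\rho$ be uniformly invertible does not restore a dimension-free bound for deterministic algorithms (Theorem 4.2). This requirement is the natural common weakening of contractivity and super monotonicity.

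**Table 1:** Information and worst-case cost, for fixed conditioning

| | Games | Information | Cost of halving the error |
|---|---|---|---|
| [10] | $\rho$ a contraction | best responses | dimension-free |
| [6] | $\rho$ super monotone | best responses | dimension-free |
| [17, 18] | nondegenerate potential | gradients | dimension-free |
| Section 3 | nondegenerate potential, bilinear interaction | best responses | dimension-free |
| Section 4 | nondegenerate potential | best responses | $2^{\Theta(d)}$ |

Exponential lower bounds are known for Brouwer fixed points [9], and for nondegenerate functions when the queries are confined to a ball [17]. Here the game is well conditioned on the whole space and the queries are unrestricted.

Several tools are borrowed. The merit function of Section 3 is a regularized gap function [8] for a dual functional of Toland type [19]. The use of such envelopes under nondegeneracy comes from [17]. Preconditioning by the gradient of a convex function is studied in [11]. Games that push two players to imitate each other while mildly rewarding a given function appear in [1].

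Section 2 introduces the class of games, Section 3 contains the algorithm, and Section 4 contains the lower bounds.

## 2 Uniqueness of the Nash equilibrium

Let $\Gamma=\{2,X,Y,F,G\}$ be a game where $X$ and $Y$ are real Hilbert spaces and the players maximize $F$ and $G$. We write $z=(x,y)$ for the elements of the Hilbert product $Z=X\times Y$, and we identify second derivatives with operators. A function $P$ is a *weighted potential* of $\Gamma$ [12] if, for some $w_1,w_2>0$, the function $F-w_1P$ does not depend on $x$ and $G-w_2P$ does not depend on $y$.

### 2.1 Assumptions

**Definition 2.1** Let $\chi,\kappa\ge1$. The class $\mathcal P(\chi,\kappa)$ consists of the games with a weighted potential $P\in C^2(Z)$ such that, at every point:

$(\mathscr H_1)$ $\ \chi^{-1}I\preceq-D_x^2P\preceq I$, $\ \chi^{-1}I\preceq-D_y^2P\preceq I$ and $\|D_yD_xP\|\le1$;

$(\mathscr H_2)$ $\ D^2P$ is invertible and $\|(D^2P)^{-1}\|\le\kappa$.

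The subclass $\mathcal B(\chi,\kappa)$ of games with *bilinear interaction* is obtained by requiring also
$$P(x,y)=\langle Bx,y\rangle-a_1(x)-a_2(y)\tag{1}$$
for some bounded linear operator $B\colon X\to Y$.

The upper bounds in $(\mathscr H_1)$ are a normalization, since $P$ can be multiplied by a positive constant. Under $(\mathscr H_1)$ the best response functions $r_1\colon Y\to X$ and $r_2\colon X\to Y$ are well defined and $\chi$-Lipschitz. We set
$$R(z):=(r_1(y),r_2(x)),\qquad e(z):=z-R(z).$$

**Remark 2.1** Let $H:=(D_x^2P)^{-1}(D_yD_xP)(D_y^2P)^{-1}(D_xD_yP)$. The Schur complement of $D_y^2P$ in $D^2P$ is $(D_x^2P)(I-H)$. Hence, given $(\mathscr H_1)$, assumption $(\mathscr H_2)$ holds for some $\kappa$ exactly when $I-H$ is uniformly invertible. This is the case if $\sup\|H\|<1$. It is also the case under the explicit condition for super monotonicity in [6, Remark 2.2].

**Definition 2.2** A *best response algorithm* knows $X$, $Y$, $\chi$ and $\kappa$. At each *query* it chooses any $z\in Z$ and receives $R(z)$. At the end it outputs a profile $\hat z$. Its choices may depend arbitrarily on earlier answers and, if it is *randomized*, measurably on a random seed.

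### 2.2 Uniqueness and residual bounds

We use the Hadamard–Lévy theorem (see [15]): a $C^1$ map of a Hilbert space into itself, whose derivative has everywhere an inverse of norm at most $\kappa$, is a bijection with a $\kappa$-Lipschitz inverse. It gives
$$\|z-z'\|\le\kappa\|\nabla P(z)-\nabla P(z')\|\quad\text{for all }z,z'\in Z.\tag{2}$$

**Proposition 2.1.** *Every $\Gamma\in\mathcal P(\chi,\kappa)$ has exactly one Nash equilibrium $\bar z$, and*
$$\kappa^{-1}\|z-\bar z\|\le\|e(z)\|\le2\chi\|z-\bar z\|\quad\text{for all }z\in Z.\tag{3}$$

*Proof.* By concavity in each variable, the equilibria are the zeros of the bijection $\nabla P$. Since $\nabla_xP(r_1(y),y)=0$, we have $\|\nabla_xP(x,y)\|\le\|x-r_1(y)\|$, and likewise for the second player. So $\|\nabla P(z)\|\le\|e(z)\|$, and (2) gives the first inequality. The second holds because $e(\bar z)=0$ and $e$ is $(1+\chi)$-Lipschitz. $\square$

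### 2.3 A class of games beyond affine relaxations

**Example 2.1** In (1), let $X=Y$ and $\alpha I\preceq D^2a_i\preceq\beta I$, with $0<\alpha\le\beta<1$. Let $0\preceq B\preceq I$ have its spectrum at distance at least $\mu\in\,]0,\alpha]$ from $[\alpha,\beta]$.

The Hessian of $P$ is within $(\beta-\alpha)/2$ of $\begin{pmatrix}0&B\\B&0\end{pmatrix}-\frac{\alpha+\beta}2I$, whose spectrum is at distance at least $\mu+(\beta-\alpha)/2$ from zero. Hence the game belongs to $\mathcal B(1/\alpha,1/\mu)$.

At the equilibrium, $D\rho=A_1^{-1}BA_2^{-1}B$ with $A_i=D^2a_i$. This operator is self-adjoint for the inner product $\langle A_1\cdot,\cdot\rangle$, and its Rayleigh quotient at a unit vector $v$ lies between $\|Bv\|^2/\beta^2$ and $\|Bv\|^2/\alpha^2$. Suppose that $B$ has spectrum on both sides of $[\alpha,\beta]$, as happens in infinite dimension when $B$ is compact and $\|B\|>\beta$. Then $D\rho$ has spectrum on both sides of $1$. So the equilibrium is linearly unstable for $x\mapsto\nu x-(\nu-1)\rho(x)$, for every real $\nu\ne1$.

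## 3 Approximation of the Nash equilibrium under bilinear interaction

Throughout this section $\Gamma\in\mathcal B(\chi,\kappa)$. The idea is to present a *residual* to the players as if it were a strategy profile. Their answer is the gradient of the potential at the point $R(z)$, transformed by a monotone map. This map is unknown, but it is the same at every step.

Define
$$T(v):=R(v)-R(0),\qquad t:=\frac1{4\chi^2},\qquad\sigma:=\frac1{64\chi^4},\qquad\eta:=\frac{\sigma}{32\chi^2\kappa^2}.$$

> **Probed Best Response Algorithm $(\mathcal A)$**
>
> *(Step 0)* Choose $z_0\in Z$, set $u_0=0$ and compute $R(0)$.
>
> *(Step $n+1$)* Compute
> $$\begin{cases}u_{n+1}=t\,T\big(e(z_n+u_n)\big),\\[2pt] z_{n+1}=(1-\eta)z_n+\eta R(z_n)-\sigma\,T\big(e(z_n+u_n)-e(z_n)\big).\end{cases}$$
>
> The $n$-th approximation is $R(z_n)$.

Each step uses four queries. The update of $z_n$ is a convex relaxation, corrected by a comparison with the trial profile $z_n+u_n$.

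For the analysis, let $S(x,y):=(B^*y,Bx)$ and $a(z):=a_1(x)+a_2(y)$. Then $S$ is self-adjoint, $\|S\|\le1$ and $P(z)=\frac12\langle Sz,z\rangle-a(z)$. Let $a^*$ be the convex conjugate of $a$. By $(\mathscr H_1)$, the map $\nabla a^*=(\nabla a)^{-1}$ is $\chi$-Lipschitz and strongly monotone with constant $1$. Moreover $R(z)=\nabla a^*(Sz)$. Set
$$K(w):=\nabla a^*(w)-\nabla a^*(0),\qquad M(w):=w-S\nabla a^*(w),\qquad g(z):=Se(z).$$
Thus $T(v)=K(Sv)$ and $g(z)=M(Sz)$, and both $M$ and $g$ are $2\chi$-Lipschitz.

**Lemma 3.1.** *For all $z,z'\in Z$,*
$$\|R(z)-R(z')\|\le\kappa\|g(z)-g(z')\|,\qquad\|R(z)-\bar z\|\le\kappa\|g(z)\|.$$

*Proof.* Since $\nabla a(R(z))=Sz$, we have $\nabla P(R(z))=SR(z)-Sz=-g(z)$. Both claims follow from (2). $\square$

We now define a merit function, which the algorithm never evaluates. The point $R(0)$ minimizes $a$. For $w,u\in Z$ put
$$\ell(u):=t\,[a(R(0)+u/t)-a(R(0))],$$
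$$Q(w,u):=\langle w,u\rangle+\tfrac12\langle Su,u\rangle-a^*(w+Su)+a^*(w)-\ell(u),\qquad\varphi(w):=\max_{u\in Z}Q(w,u).$$

**Lemma 3.2.** *The maximum is attained at a unique point $u(w)$. Moreover:*

(i) *$u(w)$ is the fixed point of the $\frac12$-contraction $u\mapsto tK(M(w+Su))$;*

(ii) *$u(\cdot)$ is $1$-Lipschitz and $\|u(w)\|\le\|M(w)\|/(2\chi)$;*

(iii) *$\nabla\varphi(w)=u(w)-\nabla a^*(w+Su(w))+\nabla a^*(w)$, and $\nabla\varphi$ is $4\chi$-Lipschitz;*

(iv) *$\|M(w)\|^2/(12\chi^2)\le\varphi(w)\le\|M(w)\|^2/(4\chi)$.*

*Proof.* We have $\nabla_uQ(w,u)=M(w+Su)-\nabla a(R(0)+u/t)$. Since $\ell$ is $4\chi$-strongly convex and $M$ is $2\chi$-Lipschitz, $Q(w,\cdot)$ is strongly concave. Its stationarity condition is $u=tK(M(w+Su))$.

The map $tK\circ M$ has Lipschitz constant at most $t\cdot\chi\cdot2\chi=\frac12$, which proves (i). It also gives
$$\|u(w)-u(w')\|\le\tfrac12\|w-w'\|+\tfrac12\|u(w)-u(w')\|,\qquad\|u(w)\|\le t\chi\|M(w)\|+\tfrac12\|u(w)\|,$$
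and (ii) follows.

The envelope theorem yields the formula in (iii). By (ii), its three terms have Lipschitz constants at most $1$, $2\chi$ and $\chi$.

Finally, $Q(w,\cdot)+\ell$ vanishes at $0$, has gradient $M(w)$ there, and has a $2\chi$-Lipschitz gradient. Since $2\chi\|u\|^2\le\ell(u)\le2\chi^2\|u\|^2$,
$$\langle M(w),u\rangle-3\chi^2\|u\|^2\le Q(w,u)\le\langle M(w),u\rangle-\chi\|u\|^2.$$
Maximizing over $u$ gives (iv). $\square$

When $B$ is singular, the gradient of $z\mapsto\varphi(Sz)$ can be much smaller than $g(z)$. The next lemma shows that in this situation the convex relaxation decreases $\varphi$.

**Lemma 3.3.** *Let $z\in Z$, $u:=u(Sz)$ and $p:=S\nabla\varphi(Sz)$. Then $p=g(z+u)-g(z)$ and*
$$\langle p,e(z)\rangle\ge\frac{\|g(z)\|^2}{8\chi^2}-8\chi^2\kappa^2\|p\|^2.\tag{4}$$

*Proof.* Write $g=g(z)$. By Lemma 3.2(iii),
$$\nabla\varphi(Sz)=u-[R(z+u)-R(z)]=e(z+u)-e(z).$$
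Applying $S$ gives the first claim. Hence $u=tK(g+p)$ by Lemma 3.2(i), and
$$\langle u,g\rangle=t\langle K(g+p)-K(p),g\rangle+t\langle K(p),g\rangle\ge t\|g\|^2-t\chi\|p\|\|g\|.$$
Lemma 3.1 gives $\|R(z+u)-R(z)\|\le\kappa\|p\|$. As $S$ is self-adjoint and $t\chi\le\kappa$,
$$\langle p,e(z)\rangle=\langle\nabla\varphi(Sz),g\rangle\ge t\|g\|^2-2\kappa\|p\|\|g\|\ge\frac t2\|g\|^2-\frac{2\kappa^2}t\|p\|^2,$$
which is (4). $\square$

**Theorem 3.1.** *Let $\Gamma\in\mathcal B(\chi,\kappa)$ and $\theta:=2^{-13}\chi^{-7}\kappa^{-2}$. For every $z_0\in Z$ and every $n\ge0$, algorithm $(\mathcal A)$ satisfies*
$$\|R(z_n)-\bar z\|\le\sqrt{6\chi}\;\kappa\,(1-\theta)^{n/2}\,\|z_0-R(z_0)\|.\tag{5}$$
*In particular, for $\varepsilon\in\,]0,1[$, it reaches error $\varepsilon\|z_0-\bar z\|$ with $O(\chi^7\kappa^2\log(2\chi\kappa/\varepsilon))$ queries.*

*Proof.* Let $b_n:=\|u_n-u(Sz_n)\|$ and $L_n:=\varphi(Sz_n)+b_n^2$. Fix $n$, write $g=g(z_n)$, and let $p$ be as in Lemma 3.3 at $z_n$. Put
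$$q:=T\big(e(z_n+u_n)-e(z_n)\big)=K\big(g(z_n+u_n)-g\big).$$
Then $\|q-K(p)\|\le2\chi^2b_n$. Since $\langle p,K(p)\rangle\ge\|p\|^2$ and $\|K(p)\|\le\chi\|p\|$, it follows that
$$\langle p,q\rangle\ge\tfrac12\|p\|^2-2\chi^4b_n^2,\qquad\|q\|^2\le2\chi^2\|p\|^2+8\chi^4b_n^2.\tag{6}$$

The increment $\Delta:=Sz_{n+1}-Sz_n$ equals $-\sigma Sq-\eta g$. Therefore
$$\|\Delta\|^2\le4\sigma^2\chi^2\|p\|^2+16\sigma^2\chi^4b_n^2+2\eta^2\|g\|^2.\tag{7}$$
By Lemma 3.2(iii),
$$\varphi(Sz_{n+1})\le\varphi(Sz_n)-\sigma\langle p,q\rangle-\eta\langle p,e(z_n)\rangle+2\chi\|\Delta\|^2.\tag{8}$$
Moreover $u_{n+1}=tK(M(Sz_n+Su_n))$. By Lemma 3.2(i)–(ii) we get $b_{n+1}\le b_n/2+\|\Delta\|$, so
$$b_{n+1}^2\le\tfrac12b_n^2+2\|\Delta\|^2.\tag{9}$$

Add (8) and (9), use $2\chi+2\le4\chi$, and insert (4), (6) and (7):
$$\begin{aligned}L_{n+1}-L_n\le{}&\Big(-\frac\sigma2+16\chi^3\sigma^2+8\eta\chi^2\kappa^2\Big)\|p\|^2\\&+\Big(-\frac12+2\sigma\chi^4+64\chi^5\sigma^2\Big)b_n^2+\Big(-\frac\eta{8\chi^2}+8\chi\eta^2\Big)\|g\|^2.\end{aligned}$$
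By the choice of $\sigma$ and $\eta$, the three coefficients are at most $0$, $-\frac14$ and $-\eta/(16\chi^2)$, respectively. Lemma 3.2(iv) gives $\|g\|^2\ge4\chi\varphi(Sz_n)$, and $\theta=\eta/(4\chi)\le\frac14$. Hence $L_{n+1}\le(1-\theta)L_n$.

Since $u_0=0$, Lemma 3.2(ii) and (iv) give $L_0\le\|g(z_0)\|^2/(2\chi)$. Consequently
$$\|g(z_n)\|^2\le12\chi^2L_n\le6\chi(1-\theta)^n\|e(z_0)\|^2.$$
Now (5) follows from Lemma 3.1, and the last statement from (3). $\square$

**Remark 3.1** The proof does not use the two-block form of $S$. So Theorem 3.1 holds, with the same constants, for any finite number of players with potential $\frac12\langle Sz,z\rangle-\sum_ia_i(z_i)$. Here $S$ must be self-adjoint with zero diagonal blocks, $\|S\|\le1$, $\chi^{-1}I\preceq D^2a_i\preceq I$, and $(\mathscr H_2)$ must hold.

## 4 Limits to the approximation of the Nash equilibrium

We now drop bilinearity. Let $E$ be a real Hilbert space of dimension at least two, and let $P_0(x,y):=-\frac12\|x-y\|^2$ on $E\times E$. An invertible self-adjoint operator has *index one* if the largest dimension of a subspace on which it is positive definite is one. This property is preserved by congruence, and by self-adjoint perturbations smaller than the reciprocal of the norm of the inverse.

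**Definition 4.1** For $\delta\in\,]0,\frac13]$ and $\kappa\ge1$, the class $\mathcal C(\delta,\kappa)$ consists of the games $\{2,E,E,P,P\}$ with $P\in C^\infty$ such that, at every point, $D^2P$ has index one and
$$\|D^2P-D^2P_0\|\le\delta,\qquad\|(D^2P)^{-1}\|\le\kappa/2.$$

Using the potential $P/(1+\delta)$, we see that $\mathcal C(\delta,\kappa)\subseteq\mathcal P(2,\kappa)$.

We first build a nondegenerate function whose gradient points almost in one fixed direction, except near a hidden axis. We then show that small relative distortions of this gradient are produced by best responses of well-conditioned games. Suitable distortions conceal the axis.

### 4.1 A family of saddle functions

Fix a $C^\infty$ function $\psi\colon\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. By scaling, there is an absolute constant $K_0\ge1$ such that, for every self-adjoint $A$ and every $l>0$,
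$$\big\|D_u^2\big[\tfrac12\psi(\|u\|^2/l^2)\langle Au,u\rangle\big]\big\|\le K_0\|A\|.\tag{10}$$
Fix $\delta\in\,]0,\frac13]$ and set $\gamma:=\delta/(300K_0)$.

A constant is called *uniform* if it depends only on $\delta$. In particular, it does not depend on $E$. Let $[x]:=(1+\|x\|^2)^{1/2}$. A family of smooth maps $f$ on $E$ has *order $k$* if
$$\|D^jf(x)\|\le C_j[x]^{k-j}\quad\text{for all }j\ge0,$$
with uniform $C_j$. The product and chain rules give the following facts, which also hold on open subsets of $E$.

- Orders add under products, inner products and tensor products.
- If $f$ is scalar of order $k$ and $f\ge c[x]^k$ with $c>0$ uniform, then $f^\alpha$ has order $\alpha k$.
- A fixed smooth function of a scalar map of order $0$ has order $0$.
- If $f$ has order $k$, $f_1$ has order $1$ and $[f_1(x)]\ge c[x]$ with $c>0$ uniform, then $f\circ f_1$ has order $k$.

Write $E=\mathbb R\oplus E'$ and $x=(s,\xi)$. For a unit vector $v\in E'$, put $\tau:=\langle v,\xi\rangle$ and $w:=\xi-\tau v$. Define
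$$m(s,w):=(1+s^2+\gamma^2\|w\|^2)^{1/2},\qquad h(s,w):=m(s,w)+\frac{s^2}{m(s,w)},$$
$$W(x):=s\,m(s,w)-\gamma^2\|w\|^2+\gamma s\tau.$$
Then $W$ has order $2$. With $m=m(s,w)$,
$$\nabla W(x)=\Big(h(s,w)+\gamma\tau,\ \ \gamma sv+\gamma^2\big(\tfrac sm-2\big)w\Big).\tag{11}$$
Since $|s|\le m$ and $\gamma\|w\|\le m$, the second component has norm at most $4\gamma m$.

**Lemma 4.1.** *The operator $D^2W$ has everywhere index one and a uniformly bounded inverse. The only critical point of $W$ is $\bar x:=(0,-v/\gamma)$, and $\|\nabla W(x)\|\ge c\|x-\bar x\|$ with $c>0$ uniform.*

*Proof.* We have $0\preceq D_w^2m\preceq(\gamma^2/m)I$, so $-3\gamma^2I\preceq D_w^2W\preceq-\gamma^2I$. The variable $\tau$ occurs only in the term $\gamma s\tau$. Hence the Schur complement of $D_w^2W$, in the variables $(s,\tau)$, is
$$\begin{pmatrix}*&\gamma\\\gamma&0\end{pmatrix},$$
where the entry $*$ is uniformly bounded. This matrix has determinant $-\gamma^2$, which proves the first assertion. By (11), $\nabla W(\bar x)=0$. The rest follows from the Hadamard–Lévy theorem. $\square$

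### 4.2 Games with prescribed best responses

**Proposition 4.1.** *Let $\Phi\colon E\to E$ range over a family of order $1$. Assume that, for the corresponding $v$,*

(a) *$\|\Phi-\nabla W\|\le12\gamma\|\nabla W\|$ on $E$;*

(b) *$\Phi=\nabla W$ on a ball of uniform radius centered at $\bar x$.*

*Then there are uniform constants $\lambda>0$ and $\kappa\ge1$ such that, for each such $\Phi$, some game in $\mathcal C(\delta,\kappa)$ has the best response functions*
$$r_1(y)=y+\lambda\Phi(y),\qquad r_2(x)=x.\tag{12}$$
*Its Nash equilibrium is $\bar z=(\bar x,\bar x)$.*

*Proof.* All constants below, including those in $O(\cdot)$, are uniform and independent of $\lambda$. We choose $\lambda$ last.

*Step 1: a variable metric.* Let $b:=\nabla W-\Phi$. Following Powell's symmetric secant formula [16], set
$$A_0:=\frac{b\otimes\Phi+\Phi\otimes b}{\|\Phi\|^2}-\frac{\langle b,\Phi\rangle}{\|\Phi\|^4}\,\Phi\otimes\Phi,$$
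with $A_0=0$ on the ball in (b). This operator is self-adjoint and $A_0\Phi=b$. By (a), $\|A_0\|\le3\|b\|/\|\Phi\|\le72\gamma$.

Outside the concentric ball of half the radius, (a) and Lemma 4.1 give $\|\Phi(y)\|\ge c[y]$. Hence $A_0$ has order $0$.

Choose a uniform $\Lambda$ with $\|\Phi(y)\|\le\Lambda[y]$, and assume $\lambda\Lambda\le\frac12$. Then
$$A_1(y):=\int_0^1D^2W(y+\varsigma\lambda\Phi(y))\,d\varsigma$$
has order $0$, with constants independent of $\lambda$. So $A:=A_0+\lambda A_1$ is self-adjoint and has order $0$. For small $\lambda$ we have $\|A\|\le75\gamma$. By construction,
$$\Phi(y)+A(y)\Phi(y)=\nabla W(y+\lambda\Phi(y)).\tag{13}$$

*Step 2: the payoff.* Define
$$J(y,u):=\frac12\,\psi\Big(\frac{\|u\|^2}{\lambda^2\Lambda^2[y]^2}\Big)\langle A(y)u,u\rangle,$$
$$P(x,y):=\lambda W(x)-\tfrac12\|x-y\|^2-J(y,x-y).$$
On the support of $J$ we have $\|u\|\le2\lambda\Lambda[y]$. Differentiation gives $\|D_u^iD_y^jJ\|\le C\|u\|^{2-i}[y]^{-j}$ there, for $i+j=2$. Together with (10), this yields
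$$\|D_u^2J\|\le75K_0\gamma=\delta/4,\qquad D_uD_yJ=O(\lambda),\qquad D_y^2J=O(\lambda^2).\tag{14}$$
The map $(x,y)\mapsto x-y$ has norm $\sqrt2$. Therefore $\|D^2P-D^2P_0\|\le\delta/2+O(\lambda)\le\delta$ for small $\lambda$.

*Step 3: nondegeneracy.* Let $\hat P(y,u):=P(y+u,y)$. By (14), for small $\lambda$,
$$D_u^2\hat P\preceq-\tfrac12I,\qquad D_uD_y\hat P=O(\lambda),\qquad D_y^2\hat P=\lambda D^2W(y+u)+O(\lambda^2).$$
The Schur complement of $D_u^2\hat P$ is thus $\lambda\big(D^2W(y+u)+O(\lambda)\big)$. By Lemma 4.1, for small $\lambda$ it has index one and an inverse of norm $O(1/\lambda)$. By block elimination, the same holds for $D^2\hat P$, and hence for $D^2P$. We now fix a uniform $\lambda$ small enough for all the above, and then $\kappa$.

*Step 4: best responses.* By Step 2, $P$ is strongly concave in each variable, so it suffices to check the first-order conditions. Both partial gradients of $J$ vanish at $u=0$. Hence $\nabla_yP(x,x)=0$.

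At $x=y+\lambda\Phi(y)$ the argument of $\psi$ is at most $1$, so $\psi=1$ and $\psi'=0$ there. By (13),
$$\nabla_xP(x,y)=\lambda\big(\nabla W(x)-\Phi(y)-A(y)\Phi(y)\big)=0.$$
This proves (12). Finally, $\Phi(\bar x)=0$, so $(\bar x,\bar x)$ is the equilibrium. $\square$

### 4.3 Lower error bounds

In the next statements, $\|\bar z\|$ is the error of the initial profile $0$. It equals $\sqrt2/\gamma$ in all the games we construct, so it may be disclosed to the algorithm.

**Theorem 4.1.** *For every $\delta\in\,]0,\frac13]$ there are $\kappa\ge1$ and $c>0$ with the following property. Let $d\ge2$ be an integer with $d\le\dim E$. For every randomized best response algorithm on $E\times E$ making at most $n$ queries, there is a game in $\mathcal C(\delta,\kappa)$ such that*
$$\operatorname{Prob}\big(\|\hat z-\bar z\|\le\tfrac12\|\bar z\|\big)\le2(n+2)\exp(-c(d-1)).$$

*Proof.* *Step 1: the games.* Let $\tilde m:=m(s,\xi)$ and $\Phi_0(s,\xi):=(h(s,\xi),0)$. Neither depends on $v$. Define
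$$\Phi:=\nabla W+\psi(\tau^2/\tilde m^2)\,(\Phi_0-\nabla W).$$
This family has order $1$.

We check (a). Where the cutoff is nonzero, $\tau^2\le2\tilde m^2$. Since $\tilde m^2=m^2+\gamma^2\tau^2$, this implies $|\tau|\le2m$. The function $k\mapsto k+s^2/k$ is $1$-Lipschitz on $[m,+\infty[$, so
$$|h(s,\xi)-h(s,w)|\le\tilde m-m\le\gamma|\tau|\le2\gamma m.$$
By (11), it follows that $\|\Phi_0-\nabla W\|\le8\gamma m$ and $\|\nabla W\|\ge(1-2\gamma)m$. This proves (a).

The function $\tau^2/\tilde m^2$ has a uniformly bounded gradient and equals $1/(2\gamma^2)>3$ at $\bar x$. This proves (b).

Proposition 4.1 provides games $\Gamma_v\in\mathcal C(\delta,\kappa)$, with a common $\lambda$. On the cone
$$\mathcal K_v:=\{(s,\xi):|\langle v,\xi\rangle|\le\gamma\|\xi\|\}$$
we have $|\tau|<\tilde m$. Therefore
$$r_1(y)=y+\lambda\Phi_0(y)\quad\text{for all }y\in\mathcal K_v.\tag{15}$$

*Step 2: the algorithm.* Fix the seed, and run the algorithm with the answers $R_0(x,y):=(y+\lambda\Phi_0(y),x)$. Let $y_1,\dots,y_n$ be the second components of its queries, and let $(\hat x,\hat y)$ be its output. These $n+2$ points do not depend on $v$.

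Choose $v$ uniformly on the unit sphere of a $(d-1)$-dimensional subspace of $E'$. A cap $\{\langle v,f\rangle\ge\gamma\}$ of the unit sphere of $\mathbb R^k$, with $\|f\|\le1$, has normalized measure at most $\exp(-k\gamma^2/2)$ [2, Lemma 2.2]. So all $n+2$ points lie in $\mathcal K_v$, except with probability at most $2(n+2)\exp(-\gamma^2(d-1)/2)$.

When they all lie in $\mathcal K_v$, (15) shows by induction that the run on $\Gamma_v$ is the same. Moreover, every $x=(s,\xi)\in\mathcal K_v$ satisfies
$$\|x-\bar x\|^2\ge\|\xi\|^2-2\|\xi\|+\gamma^{-2}\ge\gamma^{-2}-1>\tfrac14\|\bar x\|^2.$$
Hence $\|\hat z-\bar z\|>\frac12\|\bar z\|$. Averaging over the seed, we find a $v$ for which the claim holds with $c=\gamma^2/2$. $\square$

**Remark 4.1** By (15), if $x_0\in\mathcal K_v$, the span of $x_0$ and $(1,0)$ is invariant under both best response functions of $\Gamma_v$. It does not contain $\bar x$. So no scheme started at $(x_0,x_0)$ that only forms linear combinations of strategies and best responses can converge to the equilibrium, whatever its coefficients and its memory. This already happens for $E=\mathbb R^2$.

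The exponential order is exact.

**Proposition 4.2.** *Let $\Gamma\in\mathcal P(\chi,\kappa)$ with $X=Y=\mathbb R^d$. Given $z$ and $R(z)$, at most $(1+8\chi\kappa)^{2d}$ queries suffice to find $z'$ with $\|e(z')\|\le\frac12\|e(z)\|$.*

*Proof.* By (3), $\bar z$ lies in the ball of radius $\kappa\|e(z)\|$ around $z$. By the volume bound, this ball has a net of radius $\|e(z)\|/(4\chi)$ with at most $(1+8\chi\kappa)^{2d}$ points. Query all of them and keep one with the least residual. The second inequality in (3) gives the claim. $\square$

By (3), repeating this $\lceil\log_2(4\chi\kappa)\rceil$ times halves the error. So, for each sufficiently large fixed $\kappa$, the worst-case cost on $\mathcal P(2,\kappa)$ is $2^{\Theta(d)}$.

The proof of Theorem 4.1 places no condition on $I-D\rho$ away from the equilibrium. We finally show that its uniform invertibility does not suffice either.

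**Theorem 4.2.** *For every $\delta\in\,]0,\frac13]$ there is $\kappa\ge1$ with the following property. Let $\dim E\ge n+4$. For every deterministic best response algorithm on $E\times E$ making at most $n$ queries, there is a game in $\mathcal C(\delta,\kappa)$ such that*
$$\sup_{x\in E}\|(I-D\rho(x))^{-1}\|\le\kappa\qquad\text{and}\qquad\|\hat z-\bar z\|\ge\|\bar z\|>0.$$

*Proof.* *Step 1: the games.* Let $\Theta$ be a skew-adjoint operator on $E'$ with $\|\Theta\|\le\pi$, and let $\Omega:=\exp\Theta$. For $p=(p_0,p')\in\mathbb R\oplus E'$ define
$$\vartheta(p):=(1-\psi(2p_0))\,\psi\Big(\frac{\|p'\|^2}{16\gamma^2p_0^2}\Big),\qquad\Psi(p):=\big(p_0,\ \exp(\vartheta(p)\Theta)\,p'\big),$$
where $\vartheta(p)=0$ for $p_0\le\frac12$.

On the support of $\vartheta$ we have $p_0\ge\frac12$ and $\|p'\|\le6\gamma p_0$, and its first factor is constant for $p_0\ge1$. Hence $\vartheta$ has order $0$, $\Psi$ has order $1$, and $\|\Psi(p)-p\|\le12\gamma\|p\|$. The map $\Psi$ preserves $p_0$ and $\|p'\|$, so its inverse is obtained by replacing $\Theta$ with $-\Theta$. Thus $D\Psi$ has a uniformly bounded inverse.

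Let $\Phi:=\Psi\circ\nabla W$. By Lemma 4.1, this family has order $1$ and $D\Phi$ has a uniformly bounded inverse. Condition (a) holds by the estimate above. Condition (b) holds because $\Psi(p)=p$ for $\|p\|\le\frac12$.

Proposition 4.1 provides games $\Gamma_{v,\Theta}\in\mathcal C(\delta,\kappa)$ with $I-\rho=-\lambda\Phi$. After enlarging $\kappa$, they satisfy the required bound on $(I-D\rho)^{-1}$.

If $\xi\perp v$, then (11) shows that $p=\nabla W(s,\xi)$ satisfies $p_0\ge m\ge1$ and $\|p'\|\le4\gamma p_0$. So $\vartheta(p)=1$ and
$$\Phi(s,\xi)=\Big(h(s,\xi),\ \ \gamma s\,\Omega v+\gamma^2\Big(\frac s{m(s,\xi)}-2\Big)\Omega\xi\Big).\tag{16}$$

*Step 2: the algorithm.* We use a resisting oracle, as in [14]. Fix a unit vector $f\in E'$. Let $y_i=(s_i,\xi_i)$ be the second component of the $i$-th query. As the queries arrive, extend a linear isometry $U$ from $\operatorname{span}\{\xi_1,\dots,\xi_i\}$ into $f^\perp\subset E'$. Answer according to (12) and (16), with $f$ in place of $\Omega v$ and $U\xi_i$ in place of $\Omega\xi_i$.

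Let $(\hat x,\hat y)$ be the output. Since $\dim E'\ge n+3$, there is a unit vector $v\in E'$ orthogonal to all the $\xi_i$ and to $\hat x$ and $\hat y$. Setting $Uv:=f$ extends $U$ isometrically to a space of dimension at most $n+1$.

Take a finite-dimensional subspace of $E'$, of dimension at least $n+2$, that contains the domain and the range of $U$. Extend $U$ to an orthogonal map of this subspace with determinant one, and by the identity on its orthogonal complement. By the normal form of rotations, the resulting operator is $\Omega=\exp\Theta$ with $\Theta$ skew-adjoint and $\|\Theta\|\le\pi$.

By (16), all the answers given are those of $\Gamma_{v,\Theta}$. The output is orthogonal to $\bar z=(\bar x,\bar x)$, so $\|\hat z-\bar z\|\ge\|\bar z\|$. $\square$

**Remark 4.2** If $E$ is infinite-dimensional, Theorems 4.1 and 4.2 apply for every $n$. The corresponding algorithms then admit no relative error bound that tends to zero uniformly over the class, however slowly.

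We do not know whether the linear bound of Theorem 4.2 can be made exponential. We also make no claim that the constants or the exponents in Theorem 3.1 are optimal.
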